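# Setting Fair Incentives Across Many Skills

Claude

*Autonomous unpublished manuscript*

## Abstract

A designer posts $k$ targets, and every agent works toward the nearest one it can reach. Ahmadi, Beyhaghi, Blum and Naggita showed that, with one skill and a common improvement capacity, a single set of targets can give each of $g$ groups an $\Omega(1/g^3)$ fraction of its optimal improvement. We study the problem with $s$ skills and with capacities that differ by a factor of up to $R$. For all $k\ge g\ge3$, we prove that the best guarantee is

$$\Theta\!\left(\frac{1}{gR+\sqrt{R\min\{s,gk\}}}\right).$$

The same formula holds for two groups with a common capacity, and a randomized algorithm attains it. Thus, under a common capacity, up to $g^2$ skills are no worse than one, while with unboundedly many skills no guarantee in terms of $g$ alone exists. For linear tests in arbitrary dimension and any norm, the optimal guarantee is $\Theta(1/\sqrt{gk})$.

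The main difficulty is that a target in one skill can divert agents from targets in all other skills, so conflicts cannot be repaired locally. We overcome this with a rounding theorem for items that have additive gains and pairwise harms. It serves all groups in the same outcome and loses only an absolute constant.

## 1 Introduction

A job-training program offers certificates at several levels in welding, bookkeeping, programming and many other subjects. Each trainee picks the certificate that takes the least work among those above their current level, and stays home if all are too hard. Some communities consist of specialists, who respond only to a certificate in their own trade. Others consist of generalists, who are near the entry level in almost everything. Reaching the specialists requires many subjects. But every new subject gives a generalist another chance to earn a certificate with almost no work. How much improvement can the program promise to all communities at once?

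In formal terms, each of $n$ agents has a value on each of $s$ scores, an improvement capacity between $1$ and $R$, and one of $g$ group labels. A target is a level on one score. We seek $k$ targets under which every group obtains an $\alpha$ fraction of the total improvement it would obtain from the $k$ targets best for it.

Ahmadi, Beyhaghi, Blum and Naggita [2] introduced this problem for $s=1$. Their main theorem achieves $\alpha=1/(16g^3)$ when $R=1$. They showed that one cannot exceed $1/g$ and asked for the right order. They also showed that with unequal capacities no bound depends on $g$ alone.

Several skills create new obstacles. On one line, a target disturbs only agents just below it, and the algorithm of [2] settles such conflicts locally. With many scores, every target may disturb every group. Groups must also share. If each opens its own skills, or places its own unaligned levels in a common skill, the accumulated targets ruin the generalists. Finally, a random design that is good for each group in expectation may still fail a constant fraction of the groups.

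**Main Results.** We determine the optimal factor, up to absolute constants, in all four parameters.

1. **The central result is that the optimal factor is $\Theta\big(1/(gR+\sqrt{R\min\{s,gk\}})\big)$.** An algorithm with expected running time polynomial in $n,s,k,R$ attains it for all $k\ge g\ge2$. The matching impossibility holds whenever $g\ge3$ or $R=1$. (Section 4)
2. Under a common capacity there are three regimes: $\Theta(1/g)$ for $s\le g^2$, then $\Theta(1/\sqrt s)$ up to $s=gk$, and $\Theta(1/\sqrt{gk})$ beyond. The case $s=1$ gives the order asked for in [2]. The other two regimes show that the constant guarantee of [2] for two groups fails when skills are many. (Section 4)
3. When the designer may use any linear test and effort is measured by a norm, the optimal dimension-free factor is $\Theta(1/\sqrt{gk})$. (Section 5)
4. Our main tool is a general theorem for selecting items that benefit several groups and interfere with one another. (Section 3)

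We have not optimized constants, and the one in our guarantee is very small. For one skill and moderate $g$, the bound of [2] is numerically better.

**Related work.** The closest work is [2]. Naggita's 2026 thesis [14] states the same $\Omega(1/g^3)$ bound and still lists the gap as open. We know of no earlier simultaneous guarantee in this model for several skills or unequal capacities.

Multi-dimensional improvement has been studied through badges [3] and evaluation rules [10, 12]. Diana et al. [8] study minimax group error in strategic classification. These papers do not compare each group with its own best set of targets.

For additive public goods, each party can pick its favorite $\lfloor k/g\rfloor$ goods and obtain an $\Omega(1/g)$ share. This is the round robin share [6, 9]. The argument needs the other parties' picks to be harmless, and our result quantifies what is lost when they are not. Harm from covering an agent too often also appears in unique coverage [7].

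Our rounding theorem belongs to the line of work on the algorithmic local lemma [13]. Column-sparse covering constraints can be rounded by partial resampling [5], and pairwise conflicts can be avoided under average-degree conditions [16]. We need to handle both at once, with weighted conflicts. We follow the charging method of Achlioptas, Iliopoulos and Sinclair [1] and combine it with random acceptance thresholds. We also use greedy maximum coverage [15], shifted grids [11], and the local search of Aziz et al. [4] for Thiele's proportional approval voting. Everything needed is proved below.

**Organization of the Paper.** Section 2 sets up the model. Section 3 states the rounding theorem and gives its algorithm. Section 4 establishes the tight bound, and Section 5 treats linear tests and open questions. The appendices contain the proofs omitted from the main text.

## 2 Model and Preliminaries

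The $n$ agents are partitioned into nonempty groups $G_1,\dots,G_g$, where $g\ge2$. The designer has at most $s$ *scores*. A score $f$ assigns a real number $f(i)$ to every agent $i$. It may be a single skill or any function of the skills, and we assume no relation among the scores.

Agent $i$ has an *improvement capacity* $\Delta_i$, normalized to lie in $[1,R]$. A *target* is a pair $(f,b)$ of a score and a real level. A *solution* is a set $\mathcal T$ of at most $k$ targets, where $k\ge g$.

**Agent behavior.** The *gap* of agent $i$ to $(f,b)$ is $b-f(i)$. The target is *within reach* if the gap lies in $(0,\Delta_i]$. The agent's improvement $I_i(\mathcal T)$ is its smallest gap to a target within reach, or $0$ if there is none. For $s=1$ this is the model of [2].

If scores and capacities are integers before normalization, rounding all levels up decreases no agent's improvement. Our guarantee therefore also holds with integer targets.

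**Groups and fairness notion.** Let $\mathrm{SW}_\ell(\mathcal T)=\sum_{i\in G_\ell}I_i(\mathcal T)$, and let $\mathrm{OPT}_\ell^k$ be its supremum over solutions.

**Definition 1** ([2]). A solution is *simultaneously $\alpha$-approximately optimal* if $\mathrm{SW}_\ell(\mathcal T)\ge\alpha\,\mathrm{OPT}^k_\ell$ for every $\ell$.

We write $\alpha^*(g,k,s,R)$ for the supremum of the factors achievable on all instances with these parameters. Throughout, $\sigma=\min\{s,gk\}$, $q=\lfloor k/g\rfloor$ and $y_+=\max\{y,0\}$. Note that $gq\le k\le2gq$.

### 2.1 Basic Properties of Bands and Combs

The *class* $c_i$ of agent $i$ is the largest power of two not exceeding $\Delta_i$. There are $\kappa=\lfloor\log_2R\rfloor+1$ possible classes, and

$$\kappa\le R,\qquad \kappa^2\le3R,\qquad \sum_c c\le2R,\qquad\sum_c 1/c\le2. \tag{1}$$

**Definition 2** (Bands and combs). For a score $f$, a class $c$ and an integer $z$, the *band* $(f,c,z)$ contains the agents of class $c$ with $f(i)\in[zc/3,(z+1)c/3)$. Its *target at shift* $t\in[0,1)$ is $(f,(z+2+t)c/3)$.

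A *comb* is a nonempty set of at most $q$ bands that have the same score, the same class, and indices congruent modulo $3$. An agent *lies in* a comb if it lies in one of its bands.

The bands of a comb are disjoint, and their targets do not obstruct one another.

**Observation 1.** Give all bands of a comb the same shift. An agent $i$ in one of these bands has gap in $(c_i/3,c_i)$ to the target of that band, which is therefore within reach. Its gap to every other target of the comb is negative or larger.

## 3 Selecting Items That Interfere

This section is independent of the improvement model. Let $U$ be a finite set of *items* with *rates* $\lambda_u>0$. Item $u$ brings group $\ell$ a *gain* $v_\ell(u)\ge0$. The presence of another item $x$ reduces this gain by a *harm* $D_\ell(u,x)\ge0$.

We select a multiset $A$ of items. Sums over $A$ count multiplicity, and $A-u$ removes one copy of $u$. The *net gain* of group $\ell$ is

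$$N_\ell(A)=\sum_{u\in A}\Big(v_\ell(u)-\sum_{x\in A-u}D_\ell(u,x)\Big)_+ .$$

Put $M_\ell=\sum_{u\in U}\lambda_uv_\ell(u)$ and $h_\ell(x)=\sum_{u\in U}\lambda_uD_\ell(u,x)$. If items are sampled at their rates, these are the expected gain of group $\ell$ and the expected harm that $x$ does to it.

**Theorem 1.** Let $\eta=1/600$. Suppose that for every item $u$ and every group $\ell$:

- (a) $\sum_{j=1}^g v_j(u)\le1$;
- (b) $M_\ell\ge32$;
- (c) $\sum_{x\in U}\lambda_xh_\ell(x)\le\eta$;
- (d) $\sum_{x\in U}\lambda_xv_\ell(x)\sum_{j=1}^gh_j(x)\le\eta M_\ell$.

Then Algorithm 1 returns a multiset $A$ with $N_\ell(A)\ge1$ for all $\ell$. It performs $t$ or more iterations with probability at most $2^ge^{\Lambda}(3/4)^t$, where $\Lambda=\sum_u\lambda_u$.

*Proof.* Deferred to Appendix A. ∎

Condition (c) says that each group suffers little on average. Condition (d) says that an item drawn on behalf of a group does little total harm on average. No constant depends on $g$, although every item may affect every group.

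The algorithm uses the total harm $L_\ell(A)=\sum_{u\in A}\sum_{x\in A-u}D_\ell(u,x)$.

**Algorithm 1.** Start with $A=\emptyset$ and all groups *open*. A *closed* group $j$ holds a threshold $\theta_j$, which is discarded if the group is reopened. While some group is open, let $\ell$ be the first open group and apply the first rule that fits.

1. If $N_\ell(A)\ge2$, **close** $\ell$ with a fresh uniform threshold $\theta_\ell\in[1,2]$.
2. If $L_\ell(A)\ge1$, choose an ordered pair $(u,x)$ of distinct copies in $A$ with probability $D_\ell(u,x)/L_\ell(A)$, and **delete** both.
3. Otherwise draw $x\in U$ with probability $\lambda_xv_\ell(x)/M_\ell$.
   - If $N_j(A+x)\ge\theta_j$ for all closed $j$, **insert** $x$.
   - If not, **reject** $x$. Let $j$ be the first closed group for which the inequality fails. Choose a copy $u\in A$ with probability proportional to $D_j(u,x)$, remove it, and reopen $j$.

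After a deletion or rejection, also reopen every closed group whose net gain is now below its threshold. When all groups are closed, return $A$.

The random thresholds are what make weak interactions cheap. A move that costs a group $\varepsilon$ reopens it only if its threshold lies in an interval of length $\varepsilon$.

## 4 Simultaneous Approximate Optimality

We now determine $\alpha^*$. Let

$$m=\big\lceil\max\{gR,\sqrt{R\sigma}\}\big\rceil\le gR+\sqrt{R\sigma}.$$

**Theorem 2.** For all $k\ge g\ge2$, Algorithm 2 returns at most $k$ targets such that $\mathrm{SW}_\ell\ge2^{-75}\,\mathrm{OPT}_\ell^k/m$ for every group $\ell$. Its expected running time is polynomial in $n,s,k,R$.

**Theorem 3.** If $g\ge3$ or $R=1$, then $\alpha^*(g,k,s,R)\le9/(gR+\sqrt{R\sigma})$.

**Corollary 1.** If $g\ge3$ or $R=1$, then $\alpha^*(g,k,s,R)=\Theta\big(1/(gR+\sqrt{R\min\{s,gk\}})\big)$, with absolute constants.

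Two examples account for the two terms. The first merges Examples 1 and 4 of [2].

**Example 1.** There is one score, and each group has one agent. The agent of $G_1$ is at $0$ and has capacity $1$. The others have capacity $R$ and are at $0,\frac1{g-1},\dots,\frac{g-2}{g-1}$. Serving $G_1$ requires a level in $(0,1]$. Some agent of capacity $R$ then improves by at most $1/(g-1)$. Hence $\alpha^*\le1/((g-1)R)\le2/(gR)$.

**Example 2.** Suppose $\sigma>g^2R$. Let $g'=\max\{g-2,1\}$ and $r=\min\{s-1,g'k\}$, and use scores $f_0,\dots,f_r$.

There are $g'$ groups of *specialists*, who have capacity $1$. These groups divide up clusters $Z_1,\dots,Z_r$, with between $1$ and $k$ clusters per group. If $g\ge3$, one more specialist group consists of a single cluster $Z_0$. Every cluster has $\nu=\lceil2k\sqrt{rR}\rceil$ agents. Members of $Z_j$ have $f_j=0$. All other score values of specialists are pairwise distinct positive even integers.

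The last group consists of *generalists*, who have capacity $R$ and $f_0=0$. It has one agent for each vector $(f_1,\dots,f_r)$ in $\{-1,-1+\frac1r,\dots,1-\frac1r\}^r$.

To give the specialists an $\alpha$ share, the designer must use $\Omega(\alpha r)$ scores. The average generalist then improves by only $O(1/(\alpha r))$, against an optimum of $R$. This forces $\alpha=O(1/\sqrt{rR})$. Appendix B carries out the calculation and proves Theorem 3.

The rest of this section proves Theorem 2. The algorithm has five steps, which are specified in the subsections that follow.

**Algorithm 2.**

1. **Cover each group in isolation.** Replace the benchmark by a set of agents covered by few bands.
2. **Elect combs for each group.** Weight these agents so that no comb contains much weight.
3. **Share combs between groups.** Pack the agents into a small number of packages.
4. **Select shifted packages.** Bound their interference and run Algorithm 1.
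5. **Meet the budget.** Let each group keep its $q$ most useful targets.

### 4.1 Step 1: Cover each group in isolation

For each group $\ell$ and class $c$, choose up to $k$ bands of class $c$ greedily. Each time, take the band containing the most members of $G_\ell$ not yet covered, and stop if none remain. The covered members, over all classes, form the set $P_\ell$ of *participants*. The band that first covered a participant is its *home band*. Put

$$Q_\ell=\sum_{i\in P_\ell}c_i,\qquad \mu_i=c_i/Q_\ell\quad(i\in P_\ell).$$

**Lemma 1.** $Q_\ell\ge\mathrm{OPT}^k_\ell/16$.

*Proof.* Fix any solution and a class $c$, and suppose that $y_c$ members of $G_\ell$ in this class improve. A class-$c$ agent who can reach $(f,b)$ has $f(i)\in[b-2c,b)$, and this interval meets at most seven bands of class $c$. So $7k$ bands cover all $y_c$ agents.

If the greedy procedure has so far covered $y<y_c$ agents of this class, some band covers at least $(y_c-y)/(7k)$ new ones. After $k$ rounds it has therefore covered at least $(1-e^{-1/7})y_c\ge y_c/8$ agents. The welfare of the fixed solution is at most $\sum_c2c\,y_c\le16Q_\ell$. ∎

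### 4.2 Step 2: Elect combs for each group

A group is vulnerable if a single comb contains much of it. The next lemma discounts such concentrations. Its proof is the local search of [4], with participants as voters and combs as candidates.

**Lemma 2.** For each $\ell$, one can find in polynomial time a multiset $\mathcal W_\ell$ of $m$ combs with the following property. If $n_i$ is the number of its combs containing $i\in P_\ell$, then every comb $B$ satisfies

$$\sum_{i\in P_\ell\text{ in }B}\frac{\mu_i}{n_i+1}\le\frac2m. \tag{2}$$

*Proof.* Start with any $m$ combs, and consider the potential $\sum_{i\in P_\ell}\mu_i(1+\frac12+\dots+\frac1{n_i})$. If $B$ violates (2), adding it raises the potential by more than $2/m$. The losses from removing each of the resulting $m+1$ combs sum to at most $\sum_i\mu_i=1$. Removing the cheapest one thus leaves a net increase of more than $1/m$.

The potential lies in $[0,1+\ln m]$, so there are at most $m(1+\ln m)$ swaps. To test (2), take the $q$ heaviest bands for each score, class and residue modulo $3$. ∎

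Fix $\delta=2^{-34}$. Give each $i\in P_\ell$ a *weight* and a *promise*,

$$w_i=\frac{m\mu_i}{2(n_i+1)},\qquad \varepsilon_i=\frac{\delta c_i}{n_i+1}=\frac{2\delta Q_\ell}{m}\,w_i. \tag{3}$$

The promise is the improvement we will secure for $i$ if we serve it. By (2), the participants of one group in one comb weigh at most $1$. Since $0\le n_i\le m$, we also have

$$\sum_{i\in P_\ell}(n_i+1)w_i=\frac m2,\qquad \mu_i\le4w_i. \tag{4}$$

### 4.3 Step 3: Share combs between groups

A *package* $K$ consists of a comb and a set of participants lying in it, called its *clients*. Let $C_\ell(K)$ be the set of its clients from $G_\ell$. Let $\operatorname{len}_\ell(K)$ be the number of its bands that meet $C_\ell(K)$. We create two kinds of packages.

*Private packages.* For each $\ell$ and each of the $m$ combs in $\mathcal W_\ell$, create a package whose clients are all members of $P_\ell$ in that comb.

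*Shared packages.* In each class there are at most $gk$ distinct home bands, and they use at most $\sigma$ scores. Sorting them by score and residue, partition them into at most $3\sigma+gk/q\le3\sigma+2g^2$ combs.

For each such comb $B$, start with one set per group, consisting of the participants of that group whose home band belongs to $B$. While two of these sets each weigh at most $1/2$, merge them. Every resulting set becomes the client set of a package with comb $B$.

**Lemma 3.** The packages have the following properties.

1. The clients of a package weigh at most $1$ in total.
2. Participant $i$ is a client of exactly $n_i+1$ packages.
3. For every $\ell$, $\sum_K\operatorname{len}_\ell(K)\le3mq$.
4. Apart from at most $3\sigma+2g^2$ packages of each class, there are at most $2gm$ packages.

*Proof.* Property 1 follows from (2) and the merging rule. Each participant belongs to $n_i$ private packages and one shared package, which gives property 2.

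Private packages contribute at most $mq$ to the sum in property 3. Shared packages count each home band of group $\ell$ once, so they contribute at most $\kappa k\le2gRq\le2mq$.

Finally, each comb of the partition yields at most one shared package of weight at most $1/2$. All participants together weigh at most $gm/2$ by (4), so there are at most $gm$ other shared packages. There are also $gm$ private packages. ∎

### 4.4 Step 4: Select shifted packages

Let $H=\lceil R(m+1)/\delta\rceil$. An *item* is a pair $(K,t)$ of a package and a shift $t\in\{0,\frac1H,\dots,\frac{H-1}H\}$. Its clients are those of $K$, and its targets are those of the bands of $K$ at shift $t$.

An item *crowds* participant $i$ if the gap of $i$ to one of its targets lies in $(0,\varepsilon_i)$. By Observation 1, an item never crowds its own clients.

The following lemma bounds interference without using any relation among the scores. For a package $K$ of class $c'$, put $\beta(K)=12R/c'+\kappa$.

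**Lemma 4.** For every package $K$, every group $\ell$, and a uniformly random shift $t$,

$$\sum_{i\in P_\ell}\mu_i\Pr[(K,t)\text{ crowds }i]\le\frac{8\delta\,\beta(K)}m.$$

Moreover, $\beta(K)\le13R$ and $\sum_K\beta(K)\le161m^2$.

*Proof.* Let $K$ have score $f$ and class $c'$. Its possible levels lie on the grid $\frac{c'}{3H}\mathbb Z$, and each grid point arises from at most one shift. Since $H\varepsilon_i\ge R\ge c'$, the interval $(f(i),f(i)+\varepsilon_i)$ contains at most $3H\varepsilon_i/c'+1\le4H\varepsilon_i/c'$ grid points. Therefore

$$\Pr[(K,t)\text{ crowds }i]\le\frac{4\delta c_i}{c'(n_i+1)}.$$

If a target of the band $(f,c',z)$ crowds an agent $i$ of class $c$, then

$$\frac{(z+2)c'-c}3<f(i)<\frac{(z+3)c'}3.$$

This interval meets at most $3+c'/c$ bands of class $c$. So the class-$c$ agents that $K$ can crowd lie in at most $q(3+c'/c)$ bands of score $f$, and hence in at most $6+c'/c$ combs. Applying (2) to each of these combs, and then (1), bounds the sum in the lemma by

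$$\sum_c\Big(6+\frac{c'}c\Big)\frac{8\delta c}{mc'}\le\frac{8\delta}m\Big(\frac{12R}{c'}+\kappa\Big).$$

By (1), $\beta(K)\le13R$, and the values of $\beta$ for the different classes sum to at most $24R+\kappa^2\le27R$. Lemma 3(4), together with $gR\le m$ and $R\sigma\le m^2$, gives

$$\sum_K\beta(K)\le26gmR+27R(3\sigma+2g^2)\le161m^2.\qquad∎$$

For items $u=(K,t)$ and $x$, define

$$\lambda_u=\frac{128}{mH},\qquad v_\ell(u)=\Big(w(C_\ell(K))-\frac{\operatorname{len}_\ell(K)}{12q}\Big)_+,$$

$$D_\ell(u,x)=\sum_{i\in C_\ell(K)}w_i\Big(\mathbf 1[x\text{ crowds }i]+\delta\,\mathbf 1[i\text{ is a client of }x]\Big).$$

The gain charges a price of $1/(12q)$ per target, which will enforce the budget. The second term of the harm limits how often one agent can be counted.

**Lemma 5.** These rates, gains and harms satisfy the hypotheses of Theorem 1.

*Proof.* Condition (a) follows from Lemma 3(1). By Lemma 3(2) and (4), $\sum_Kw(C_\ell(K))=m/2$. Lemma 3(3) then gives $M_\ell\ge\frac{128}m(\frac m2-\frac m4)=32$, which is (b).

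The items having $i$ as a client have total rate $128(n_i+1)/m$. So by (3),

$$h_\ell(x)=64\sum_{i\in P_\ell}\mu_i\Big(\mathbf 1[x\text{ crowds }i]+\delta\,\mathbf 1[i\text{ is a client of }x]\Big).$$

Let $\bar h_\ell(K)$ be the average of $h_\ell(K,t)$ over shifts. By Lemma 4 and (4),

$$\bar h_\ell(K)\le\frac{512\,\delta\,\beta(K)}m+256\,\delta\,w(C_\ell(K)).$$

Summing over packages gives (c):

$$\sum_x\lambda_xh_\ell(x)=\frac{128}m\sum_K\bar h_\ell(K)\le128\,\delta\,(512\cdot161+128)<2^{24}\delta<\eta.$$

Summing over groups instead gives

$$\sum_{j=1}^g\bar h_j(K)\le512\cdot13\,\delta\,\frac{gR}m+256\,\delta<\eta .$$

Rates and gains do not depend on the shift, so (d) follows. ∎

We run Algorithm 1 and obtain a multiset $A$ of items with $N_\ell(A)\ge1$ for all $\ell$.

### 4.5 Step 5: Meet the budget

The items of $A$ may have far more than $k$ targets, so we keep only some of them. Call a participant *safe* if no item of $A$ crowds it. Let $a_i$ be the number of copies in $A$ that have $i$ as a client.

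An *option* of group $\ell$ is a copy $u\in A$ together with one of its bands that contains a client of $u$ from $G_\ell$. The *beneficiaries* of the option are the safe clients of $u$ from $G_\ell$ in that band. Its *credit* is

$$\gamma=\sum_{\text{beneficiaries }i}w_i\big(1-\delta(a_i-1)\big)_+ .$$

Each group keeps its $q$ options of largest credit, or all of them if it has fewer. For each kept option, the output $\mathcal T$ contains the target of its band at the shift of its item.

**Lemma 6.** For every $\ell$, the set $S_\ell$ of beneficiaries of the options kept by group $\ell$ has weight at least $\delta/12$.

*Proof.* Consider a copy $u=(K,t)$ whose term in $N_\ell(A)$ is positive. Then $v_\ell(u)>0$, so the term equals

$$\sum_{i\in C_\ell(K)}w_i\Big(1-\#\{x\in A-u:x\text{ crowds }i\}-\delta(a_i-1)\Big)-\frac{\operatorname{len}_\ell(K)}{12q}.$$

Since $u$ does not crowd its own clients, every unsafe client contributes at most $0$. The term is therefore at most the sum of $\gamma-\frac1{12q}$ over the $\operatorname{len}_\ell(K)$ options of group $\ell$ at $u$. Summing over $u$ gives

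$$\sum_{\text{options of }\ell}\Big(\gamma-\frac1{12q}\Big)_+\ge N_\ell(A)\ge1.$$

If at least $q$ options have credit above $1/(12q)$, the kept credit is at least $1/12$. Otherwise all such options are kept, and the kept credit is at least $1$.

An agent $i$ is a beneficiary of at most $a_i$ options, and it contributes nothing unless $a_i\le1/\delta$. Its total contribution is thus at most $w_i/\delta$. Hence $w(S_\ell)/\delta\ge1/12$. ∎

### 4.6 Putting everything together

*Proof of Theorem 2.* We have $|\mathcal T|\le gq\le k$. By Observation 1, each $i\in S_\ell$ has a target of $\mathcal T$ within reach. Since $i$ is safe, it has no gap in $(0,\varepsilon_i)$, so $I_i(\mathcal T)\ge\varepsilon_i$. By (3) and Lemmas 6 and 1,

$$\mathrm{SW}_\ell(\mathcal T)\ge\frac{2\delta Q_\ell}m\,w(S_\ell)\ge\frac{\delta^2Q_\ell}{6m}\ge\frac{\delta^2}{96m}\mathrm{OPT}^k_\ell\ge\frac{2^{-75}}m\mathrm{OPT}^k_\ell.$$

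There are at most $ns$ nonempty bands. By Lemma 3(4) and (1), there are at most $7m^2$ packages. So the number of items is polynomial and $\Lambda=O(m)$. By Theorem 1, the number of iterations of Algorithm 1 has expectation $O(m)$ and an exponential tail. All other steps take polynomial time. ∎

**Remark** (where the square root comes from). The shared packages each need rate about $1/m$ to give dispersed groups a $1/m$ share. Under a common capacity, this opens up to about $g+\sigma/m$ packages in all. An agent near all of them expects a gap of order $1/(g+\sigma/m)$. Asking for this to be at least $1/m$ leads to $m\approx g+\sqrt\sigma$.

## 5 Extensions and Open Problems

We extend the result in two directions and then list what remains open.

### 5.1 Extension 1: Arbitrary linear tests

Let agents be points of $\mathbb R^d$ with common capacity $1$, and let a norm measure the effort of a move. Allow as a score every linear functional $\varphi$ of dual norm $1$. A positive gap $b-\varphi(p)$ is then exactly the least effort an agent at $p$ needs to pass the test $\varphi\ge b$. This is the usual setting of strategic classification with linear classifiers. The designer now has infinitely many scores, so the impossibility result needs a separate proof.

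**Theorem 4.** Let $k\ge g\ge2$. In every dimension and for every norm, there is a simultaneously $\Omega(1/\sqrt{gk})$-approximately optimal set of at most $k$ linear tests, with an absolute constant. For every norm in dimension $d\ge(g-1)k$, there is an instance on which no factor above $21/\sqrt{gk}$ is achievable.

*Proof.* Deferred to Appendix C. ∎

### 5.2 Extension 2: Overlapping groups

Theorem 2 does not need the groups to be disjoint. Replace each agent by one copy for every group that contains it. Copies respond identically to any set of targets, so all welfares and benchmarks are unchanged.

### 5.3 Open Problem: Linear tests in fixed dimension

The impossibility in Theorem 4 uses a dimension that grows with $k$. We do not know whether, for fixed $d\ge2$, unrestricted linear tests admit a guarantee that depends only on $g$ and $d$. We also leave open the exact order for two groups when both $s$ and $R$ grow, and the problem of obtaining a practical constant in Theorem 2.

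## A Missing Proofs of Section 3

*Proof of Theorem 1.* Let $V_\ell(A)=\sum_{u\in A}v_\ell(u)$. The definition of net gain gives $N_\ell\ge V_\ell-L_\ell$ and

$$N_j(A)-\sum_{u\in A}D_j(u,x)\le N_j(A+x)\le N_j(A)+v_j(x). \tag{5}$$

Between iterations, every closed group $j$ has $N_j(A)\ge\theta_j\ge1$, so the output is correct. In a rejection, (5) gives $\sum_{u\in A}D_j(u,x)>0$, so the choice of $u$ is well defined. It remains to bound the number of iterations.

**A reference measure.** Let $A(u)$ be the multiplicity of $u$ in $A$, and put $\pi(A)=\prod_u\lambda_u^{A(u)}/A(u)!$. Then $\pi(\emptyset)=1$, $\sum_A\pi(A)=e^\Lambda$, and

$$(A(u)+1)\,\pi(A+u)=\lambda_u\pi(A). \tag{6}$$

**Records and charges.** The *record* of a run lists the type of each iteration. For a deletion it also lists the set $J$ of reopened groups. For a rejection it lists the group $j$ and the set $J$ of other reopened groups. It does not list items or thresholds.

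A record determines which groups are closed, and hence which group $\ell$ is treated next. We assign each entry a *charge* as follows, with sums over $u,x\in U$.

| Entry | Charge |
|---|---|
| close | $1$ |
| insert | $1/8$ |
| delete, $J$ | $\sum_{u,x}\lambda_u\lambda_xD_\ell(u,x)\prod_{j'\in J}\big(v_{j'}(u)+v_{j'}(x)\big)$ |
| reject, $j$, $J$ | $\sum_{u,x}\lambda_u\frac{\lambda_xv_\ell(x)}{M_\ell}D_j(u,x)\prod_{j'\in J}v_{j'}(u)$ |

Let $W(\rho)$ be the product of the charges in a record $\rho$.

**Claim.** Let $\rho$ be a record of length $t$ whose set of closed groups is $C$. For every multiset $A$ and measurable $E\subseteq[1,2]^C$, the probability that the first $t$ iterations have record $\rho$ and end with multiset $A$ and thresholds in $E$ is at most $W(\rho)\,\pi(A)\operatorname{vol}(E)$.

We use induction on $t$. The case $t=0$ holds because $\pi(\emptyset)=1$. For the inductive step, the law of the previous state, restricted to the previous record, is dominated by the corresponding multiple of $\pi\times\operatorname{vol}$. It therefore suffices to pass $\pi\times\operatorname{vol}$ through one iteration with the given entry. We must show that the mass arriving at $\{A\}\times E$ is at most the charge times $\pi(A)\operatorname{vol}(E)$.

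*Close.* The multiset is unchanged, and the new threshold is independent and uniform. The arriving mass is at most $\pi(A)\operatorname{vol}(E)$.

*Insert.* The thresholds are unchanged, and the previous multiset is $A-x$ for some $x$. Rules 1 and 2 did not apply to it, so $V_\ell(A-x)<3$, and $V_\ell(A)<4$ by (a). By (6) and (b), the arriving mass is at most $\operatorname{vol}(E)$ times

$$\sum_{x:\,A(x)\ge1}\pi(A-x)\frac{\lambda_xv_\ell(x)}{M_\ell}=\pi(A)\frac{V_\ell(A)}{M_\ell}\le\frac{\pi(A)}8.$$

*Delete.* The previous multiset is $A+u+x$ for some $u,x$. Multiply its $\pi$-value by its number of ordered pairs of distinct copies of types $(u,x)$. By two uses of (6), the result is $\lambda_u\lambda_x\pi(A)$, also when $u=x$. Each such pair is chosen with probability at most $D_\ell(u,x)$, because $L_\ell(A+u+x)\ge1$.

For each $j'\in J$, the discarded threshold lies in $(N_{j'}(A),N_{j'}(A+u+x)]$. By (5), this interval has length at most $v_{j'}(u)+v_{j'}(x)$. Integrating over the discarded thresholds and summing over $u,x$ gives the stated charge.

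*Reject.* The previous multiset is $A+u$ for some $u$, and an item $x$ was drawn with probability $\lambda_xv_\ell(x)/M_\ell$. Put $S=\sum_{u'\in A+u}D_j(u',x)$, which is positive. The threshold $\theta_j$ lies in $(N_j(A+u+x),N_j(A+u)]$, which has length at most $S$ by (5). A copy of $u$ is then chosen with probability $(A(u)+1)D_j(u,x)/S$.

For each $j'\in J$, the discarded threshold lies in $(N_{j'}(A),N_{j'}(A+u)]$, which has length at most $v_{j'}(u)$. When we integrate over all discarded thresholds, the two factors $S$ cancel. Applying (6) and summing over $u,x$ gives the stated charge. This proves the claim.

**Summing over records.** Let $\Phi_t=\sum_\rho W(\rho)2^{o(\rho)}$, where $\rho$ ranges over records of length $t$ and $o(\rho)$ is the number of open groups. Then $\Phi_0=2^g$.

Consider all ways to extend one record. A closing multiplies its term by $1/2$, and an insertion multiplies it by $1/8$. For the other entries we use

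$$\sum_J\prod_{j'\in J}2y_{j'}\le\exp\Big(2\sum_{j'}y_{j'}\Big)\qquad(y_{j'}\ge0).$$

By (a) and (c), the deletions together contribute a factor of at most $e^4\eta$. By (a) and (d), the rejections contribute at most $2e^2\eta$, where the factor $2$ accounts for reopening $j$. Since

$$\tfrac12+\tfrac18+(e^4+2e^2)\eta<\tfrac34,$$

we obtain $\Phi_t\le2^g(3/4)^t$. By the claim, the probability of performing at least $t$ iterations is at most $e^\Lambda\Phi_t$. ∎

## B Missing Proofs of Section 4

*Proof of Theorem 3.* If $\sigma\le g^2R$, then $\sqrt{R\sigma}\le gR$, and Example 1 suffices. Otherwise use Example 2. Since $s>g^2$ and $g'\ge g/3$, we have $r\ge g'$ and $r\ge\sigma/3$. In particular, the clusters can be distributed as described.

Let $\mathcal T$ be simultaneously $\alpha$-approximately optimal. We show that $\alpha\le\sqrt{6/(rR)}$. We may assume $\alpha\ge1/\sqrt{rR}$, so that $k/\nu\le\alpha/2$.

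**Specialists.** Call $j$ *active* if $\mathcal T$ contains a target $(f_j,b_j)$ with $b_j\in(0,1]$. The only specialists who can reach such a target are those in $Z_j$. Any other target is within reach of at most one specialist.

A specialist group with $z\ge1$ clusters has optimum $\nu z$. If $y$ of these clusters have active indices, its welfare is at most $\nu y+k$. Hence $y\ge\alpha z-\alpha/2\ge\alpha z/2$.

It follows that the number $Y$ of active indices among $1,\dots,r$ is at least $\alpha r/2$. If $g\ge3$, index $0$ is also active.

**Generalists.** Every generalist improves by at most $1$, either because $0$ is active or because $R=1$. Let $I$ be the improvement of a uniformly random generalist, and let $0\le a<r$ be an integer.

For the active $j\ge1$, the events $f_j\in[b_j-a/r,b_j)$ are independent. Each has probability $a/(2r)$ and implies $I\le a/r$. Therefore

$$\mathbb E[I]\le\frac1r\sum_{a=0}^{r-1}\Pr[I>a/r]\le\frac1r\sum_{a\ge0}e^{-aY/(2r)}\le\frac1r+\frac2Y\le\frac3Y.$$

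The single target $(f_0,R)$ would give every generalist improvement $R$. So $\alpha R\le3/Y\le6/(\alpha r)$, as claimed. Finally, since $gR<\sqrt{R\sigma}$,

$$\alpha\le\sqrt{\frac{18}{R\sigma}}\le\frac9{gR+\sqrt{R\sigma}}.\qquad∎$$

## C Missing Proofs of Section 5

*Proof of Theorem 4.* For the guarantee, choose for each group a solution that attains at least half its optimum. Apply Theorem 2 to the at most $gk$ scores these solutions use, and note that $g\le\sqrt{gk}$.

For the impossibility, put $r=(g-1)k$ and $\nu=\lceil2kd\sqrt r\rceil$. Choose coordinates $x_1,\dots,x_d$ that each have dual norm $1$.

**The instance.** For each $j\le r$, choose a set $X_j$ of $\nu$ vectors in the hyperplane $\{x_j=0\}$ such that any $d-1$ of them span it. Cluster $Z_j$ has $\nu^2$ agents, one at $3^aLy$ for each $y\in X_j$ and $a\in\{1,\dots,\nu\}$. The number $L$ is chosen last and is sufficiently large.

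Each of $g-1$ specialist groups receives $k$ clusters. The generalist group has one agent at each point of $\{-3,-3+\frac1r,\dots,3-\frac1r\}^d$.

For large $L$, every coordinate of a specialist is either $0$ or larger than $1$ in absolute value. The tests $x_j\ge1$ for a group's clusters therefore show that its optimum is $k\nu^2$. The test $x_1\ge0$ gives the generalists average improvement at least $1/12$.

**Useful tests are nearly coordinate tests.** Call $(\varphi,b)$ *aligned with $j$* if $|b|\le2$ and, for some sign $\xi\in\{\pm1\}$, we have $|\varphi(x)-\xi x_j|\le1/r$ throughout $[-3,3]^d$. We claim that a test not aligned with $j$ is within reach of at most $d\nu$ agents of $Z_j$.

An agent at $p$ can reach the test exactly when $\varphi(p)\in[b-1,b)$. If $|b|>2$, any two numbers in this interval have the same sign and ratio less than $3$. So each $y\in X_j$ accounts for at most one such agent.

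If $|b|\le2$, every $y$ that accounts for such an agent has $|\varphi(y)|\le1/L$. Suppose there are $d-1$ such vectors. They span $\{x_j=0\}$, so all coefficients of $\varphi$ other than the $j$th are $O(1/L)$. Since $\varphi$ has dual norm $1$, its $j$th coefficient is $\pm1+O(1/L)$. The implied constants depend only on the norm and the finite sets $X_j$, so for large $L$ the test is aligned with $j$. A test that is not aligned thus has at most $d-2$ such vectors, each accounting for at most $\nu$ agents. This proves the claim.

**The bound.** Let $\mathcal T$ be simultaneously $\alpha$-approximately optimal. We may assume $\alpha\ge1/\sqrt r$. Call $j$ *active* if some test of $\mathcal T$ is aligned with it.

A specialist group with $z$ active clusters has welfare at most $z\nu^2+k^2d\nu$. Hence $z\ge\alpha k-k^2d/\nu\ge\alpha k/2$. In total, $Y\ge\alpha r/2$ indices are active.

For each active $j$, fix an aligned test with level $b_j$ and sign $\xi_j$. Let $x$ be a uniformly random generalist, with improvement $I$, and let $2\le a<r$ be an integer. The events

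$$b_j-\xi_jx_j\in\Big(\frac1r,\frac{a-1}r\Big]$$

are independent over the active $j$, and each has probability $(a-2)/(6r)$. Each implies that the gap to the aligned test lies in $(0,a/r]$. Since $I\le1$,

$$\mathbb E[I]\le\frac1r\Big(2+\sum_{a\ge2}e^{-(a-2)Y/(6r)}\Big)\le\frac3r+\frac6Y\le\frac9Y.$$

Thus $\alpha/12\le9/Y\le18/(\alpha r)$. As $r\ge gk/2$, we conclude that $\alpha\le\sqrt{216/r}\le21/\sqrt{gk}$. ∎
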